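# The Minimax Regret of Linear Bandits with Partially Observable Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with $K$ arms and $d$ observed features, hidden features contribute a reward component orthogonal to the observed ones. Let $d_h$ count its nonzero coefficients in an orthonormal basis. Kim et al. (2025) state a regret bound of $\tilde O(K^3+\sqrt{(d+d_h)T})$ for every basis. We show that no algorithm satisfies this bound, and we determine what holds instead. For all but a $K^{-10}$ fraction of bases, a polynomial-time algorithm that does not know $d_h$ has regret $\tilde O(\sqrt{(d+d_h^2)T})$ on every instance, with no burn-in term and no condition number. A matching lower bound shows that the square is necessary. If the coefficients are fixed before a random basis is drawn, we obtain $\tilde O(\sqrt{(d+d_h)T})$, again without the $K^3$ term.

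## 1 Introduction

We consider a $K$-armed linear bandit in which only $d$ coordinates of each feature vector are visible. Ignoring the hidden coordinates can cause linear regret, while ignoring all features costs $\sqrt{KT}$.

Kim, Park, Iyengar, Zeevi and Oh (2025) append to the observed features an orthonormal basis of their orthogonal complement. This gives a sparse linear bandit with $d+d_h$ active coordinates. Their main theorem asserts regret $\tilde O(\sqrt{(d+d_h)T})$ after $\tilde O(K^3)$ rounds of exploration. That theorem is false as stated. The attainable rate depends on how the basis and the coefficients are chosen.

Our algorithm rests on two ideas. First, it appends a basis vector only if that vector appears to carry reward or could bias a prediction. Second, it tests its current guess of $d_h$ accurately enough that an undetected wrong guess costs no more than the minimax regret.

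Our contributions are as follows.

- We refute the earlier bound, whichever rule is used to choose the basis (Theorem 1).
- For almost all bases, we prove regret $\tilde O(\sqrt{(d+d_h^2)T})$ on all instances, without knowledge of $d_h$ (Theorem 3). The observed features are arbitrary.
- We prove a matching lower bound (Theorem 4). For almost all bases, the minimax regret over $\{d_h\le s\}$ is therefore $\tilde\Theta(\sqrt{\min(d+s^2,K)\,T})$ when $2\le d\le K/2$.
- We recover the rate $\tilde O(\sqrt{(d+d_h)T})$ for coefficients fixed in advance (Theorem 5). Given a bound on $d_h$, we also allow the basis vectors that carry the latent reward to be arbitrary (Theorem 6).

## 2 Related Works

**Sparse linear bandits.** After augmentation the dimension is $K$, so the general bound of Abbasi-Yadkori et al. (2012) is no better than $\sqrt{KT}$. For sparsity $s$ and well-conditioned fixed action sets, Hao et al. (2020) obtain dimension-free regret $\tilde O(s^{2/3}T^{2/3})$ and show that $T^{2/3}$ is necessary in the worst case. Dimension-free $\sqrt T$ bounds are known under a minimum signal condition (Hao et al., 2020), on the hypercube (Lattimore et al., 2015), and with fresh random contexts in each round (Sivakumar et al., 2020; Wang et al., 2020). Our action set is drawn once, and the instance may depend on it. We know of no earlier dimension-free $\sqrt T$ bound in this setting.

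**Misspecification and model selection.** Ghosh et al. (2017) test for linearity and fall back on a multi-armed bandit algorithm. Lattimore (2015) and Zhu and Nowak (2022) show that adaptation has a price. Theorem 1 applies the standard arguments of Auer et al. (2002) and Lattimore (2015). Only its consequence for Kim et al. (2025) is new.

**Techniques.** Orthogonal augmentation is due to Kim et al. (2025). We also borrow:

- phased elimination (Lattimore and Szepesvári, 2020), volumetric spanners (Hazan and Karnin, 2016), and sampling inversely to the gap (Abe and Long, 1999);
- greedy thresholding (Needell and Tropp, 2009) and the net proof of restricted isometry (Baraniuk et al., 2008);
- the $\ell_\infty$–$\ell_1$ bias bound of the debiased Lasso (Javanmard and Montanari, 2014) and quadratic tests (Baraud, 2002);
- moment matching (Lepski et al., 1999) and conditioning of Haar matrices (Rangan et al., 2019).

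Cai and Guo (2017) found an analogous $s/\sqrt n$ rate for dense linear functionals under passive sampling. Theorem 4 must handle adaptive sampling.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the support size, and $e_a$ for a coordinate vector. The vector $\alpha_S$ is $\alpha$ with its entries outside $S$ set to zero. The letters $c,C$ denote positive absolute constants. A *Haar basis* of a subspace is a uniformly random orthonormal basis.

### 3.2 Problem Formulation

Arm $a\in[K]$ has observed features $x_a\in\mathbb R^d$, latent features $u_a$, and mean reward
$$\mu_a=\langle x_a,\theta^{(o)}\rangle+\langle u_a,\theta^{(u)}\rangle\in[-1,1].$$
The latent features are unrestricted, so every $\mu\in[-1,1]^K$ is an instance. Playing $a_t$ yields $\mu_{a_t}+\eta_t$, where $\eta_t$ is 1-sub-Gaussian given the past and $a_t$. For a noise level $\sigma>1$, rescaling multiplies our upper bounds by $\sigma$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\max_a\mu_a-\mu_{a_t})$.

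Let $X=(x_1,\dots,x_K)$ have rank $d<K$ and row space $V\subset\mathbb R^K$. Let $B=(b_1,\dots,b_{K-d})$ be an orthonormal basis of $V^\perp$, known to the learner. Then
$$\mu=v+Bw,\qquad v\in V,\qquad d_h:=\|w\|_0 .$$

Theorem 3 of Kim et al. (2025) states that their algorithm, with a fixed coupling probability $p\in(1/2,1)$, satisfies
$$\mathrm{Reg}(T)=O\Big(K^3\log\tfrac{KT}{\delta}+\tfrac{\tilde\sigma_{\max}}{\tilde\sigma_{\min}}\sqrt{(d+d_h)T\log\tfrac{KT}\delta}\Big)\tag{1}$$
with probability $1-6\delta$. Here $\tilde\sigma_{\max}^2$ and $\tilde\sigma_{\min}^2$ are the largest diagonal entry and the smallest eigenvalue of the Gram matrix of $[X^\top\ B]$.

**Theorem 1 (Bound (1) is unattainable).** *Let $d=1$, $X=e_1^\top$ and $T\ge K\ge5$, with standard Gaussian noise. Fix any policy.*

*(a) If $B=(e_2,\dots,e_K)$, some instance with $d_h\le1$ has $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{KT}/4$.*

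*(b) Let $B$ be arbitrary and $\mathcal R\ge K$. If $\mathbb E\,\mathrm{Reg}(T)\le\mathcal R$ whenever $d_h=0$, then some instance has $\mathbb E\,\mathrm{Reg}(T)\ge(K-1)T/(32\mathcal R)$.*

The proof is in Appendix A.1. In this example the Gram matrix is $I_K$. Take $T=K^6$ and $\delta=1/T$. Then (1) gives expected regret $O(K^3\log K)$ for $d_h\le1$, while (a) gives $K^{3.5}/4$. For any basis, (1) and (b) together force regret $\Omega(K^4/\log K)$ on some instance, while (1) allows only $O(K^{3.5}\sqrt{\log K})$.

The error lies in the Gram matrix concentration used to prove (1). Once pseudo-actions are resampled to match the played actions, the inverse probability weights no longer have mean one. In the example, the weighted Gram matrix after $t$ matched rounds has trace $t/p<2t$, so it cannot approximate $tI_K$.

## 4 Robust Estimation for Partially Observable Features

Let $c_0$ be a sufficiently large absolute integer. For an integer $h\ge d$, put
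$$P=\lceil\log_2(2KT/\delta)\rceil,\qquad\Lambda=c_0P,\qquad r=\Lambda^2h,\qquad m=\Lambda^4h .$$
Write $\Phi=(\phi_i)=\sqrt K B$ and $\beta=w/\sqrt K$. Then $\mu=v+\Phi\beta$ and $\|\beta\|\le1$.

### 4.1 Selective Feature Augmentation

A *state* $(J,A)$ consists of a set $J$ of appended basis indices and a set $A$ of active arms. Let $W_J=V+\mathrm{span}\{b_i:i\in J\}$. A state determines two objects.

**Blocks.** Split $A$, in increasing order, into $\lfloor|A|/m\rfloor$ blocks of $m$ arms and a remainder. For a block $R$, let $\Pi_R$ be the orthogonal projection onto the vectors of $W_J^\perp$ supported on $R$. Its rank lies in $[m-d-|J|,m]$, and $\Pi_R\mu=\Pi_R\Phi\beta_{J^c}$.

**Spanner.** Every finite family of vectors of rank $j$ has a subfamily of at most $3j$ vectors that represents each member with coefficient norm at most 1. It can be found in polynomial time (Bhaskara et al., 2023, Theorem 3.6). Apply this, with deterministic tie-breaking, to the vectors $(x_a,(B_{ai})_{i\in J})$ for $a\in A$. Call the selected arms the *spanner*.

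Let $\lambda_a\in\mathbb R^K$ be the minimum-norm coefficient vector of arm $a$, supported on the spanner, and let $\gamma_a=e_a-\lambda_a$. Then
$$\|\lambda_a\|\le1,\qquad\|\gamma_a\|\le2,\qquad\gamma_a\perp W_J .$$
Minimum-norm coefficients are linear in the features. Hence, for every $y$, the map $a\mapsto\langle\lambda_a,y\rangle$ agrees on $A$ with an element of $W_J$.

The states an algorithm visits depend on $B$, so we control all reachable states at once. A *path* starts at $(\emptyset,[K])$ and makes, in any order:

- at most $r$ *additions*, each inserting a new index into $J$;
- at most $P$ *cuts*, each intersecting $A$ with $\{a:f_a\ge t\}$ for some $f\in W_J$ and $t\in\mathbb R$;
- at most $r$ *deletions*, each removing a block or the spanner from $A$.

Deletions are used only in Appendix B. An addition of $i$ is *biased* if $\max_{a\in A}|\langle\gamma_a,\phi_i\rangle|>\Lambda$ just before it.

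**Lemma 1.** *Fix an integer $P\ge\log_2(2K)$. With probability at least $1-2^{-11P}$, a Haar basis of $V^\perp$ satisfies the following for every $h\ge d$ with $m<K$ and every path.*

*(a) For any distinct blocks $R_1,\dots,R_q$ of the final state, and any $\alpha$ with $\alpha_J=0$ and $\|\alpha\|_0\le qm/\Lambda$,*
$$\tfrac34\|\alpha\|^2\le\frac1{qm}\sum_{j=1}^q\|\Pi_{R_j}\Phi\alpha\|^2\le\tfrac54\|\alpha\|^2 .$$

*(b) Fewer than $r/2$ additions are biased.*

The proof is in Appendix D. Call $B$ **generic** if these properties hold for every $P\ge\log_2(2K)$. Genericity depends only on $X$ and $B$. For every $X$, a Haar basis is generic with probability at least $1-K^{-10}$.

### 4.2 An Estimator That Tests Its Sparsity Level

The estimator receives a state, a sample size $n$, and an integer guess $k\ge\sqrt d$ of $d_h$. It sets $h=k^2$ and $\nu=\sqrt{\Lambda/n}$. To *sweep* a set is to pull each of its arms $n$ times. The result $\bar y\in\mathbb R^K$ contains the sample means and is zero elsewhere.

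If $|A|\le m$, the estimator sweeps $A$ and returns $\hat\mu=\bar y$. Otherwise it performs five steps.

1. **Screen.** Repeat $P$ times: sweep the first block $R$, compute $z=\Phi^\top\Pi_R\bar y/m$, and add to $J$ the $k$ indices outside $J$ with the largest $|z_i|$.
2. **Remove bias.** While some $i\notin J$ has $\max_{a\in A}|\langle\gamma_a,\phi_i\rangle|>\Lambda$, add it to $J$ and recompute the spanner.
3. **Test.** Repeat $P$ times: draw a uniformly random block $R$ and sweep it twice, obtaining $\bar y$ and then $\bar y'$. *Reject* if $\langle\Pi_R\bar y,\bar y'\rangle>3\Lambda^2k\nu^2$.
4. **Estimate.** Sweep the spanner and set $\hat\mu_a=\langle\lambda_a,\bar y\rangle$ for $a\in A$.
5. **Check.** Sweep $A$ with $\lfloor mn/|A|\rfloor$ pulls per arm, taking $\bar y=0$ if this number is zero. Put $\nu'=\nu\sqrt{2|A|/m}$. *Reject* if $|\hat\mu_a-\bar y_a|>2\nu+\nu'$ for some $a\in A$. Otherwise return $\hat\mu$.

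**Theorem 2 (Accuracy of the estimator).** *Let $B$ be generic and fix any instance. With probability at least $1-\delta$, every call made by Algorithm 1 below uses at most $4Pmn$ rounds and does not reject if $d_h\le k$. Moreover, every returned $\hat\mu$ satisfies*
$$\max_{a\in A}|\hat\mu_a-\mu_a|\le5\nu\sqrt\omega,\qquad\omega:=\max\{1,\min(d_h/k,\,K/m)\}.$$

Thus a wrong guess that goes undetected inflates the error by at most $\sqrt{d_h/k}$. The proof is in Appendix A.2.

## 5 Proposed Algorithm and Regret Analysis

### 5.1 Selective Augmentation of Features with Elimination (SAFE)

**Algorithm 1 (SAFE).** The inputs are $X,B,T,\delta$ and an integer $k_0\ge\sqrt d$. Start at level $k=k_0$ and stop after $T$ rounds in total. At level $k$, set $(J,A)=(\emptyset,[K])$. In phases $\ell=1,2,\dots$:

- Call the estimator with $n=n_\ell:=2^\ell\lceil\sqrt{T/m}\rceil$, keeping its additions to $J$.
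- If it rejects, discard all data and start level $2k$.
- Otherwise keep in $A$ the arms with $\hat\mu_a\ge\max_{b\in A}\hat\mu_b-2^{1-\ell}$.

The running time is polynomial. The sample size grows as $2^\ell$, rather than the usual $4^\ell$, and starts higher. Each phase then receives the same regret budget, which makes the early tests sensitive enough.

### 5.2 Regret Analysis

**Theorem 3 (Regret bound for SAFE).** *Let $X$ be arbitrary and $B$ generic. For every $T$, every $\delta\in(0,1)$ and every instance, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=O\Big(\Lambda^5\sqrt T\,\big(k_0+\min\{d_h,\,K/k_0\}\big)\Big).$$
*In particular, $k_0=\lceil\sqrt d\,\rceil$ gives $\tilde O(\sqrt{(d+d_h^2)T})$ for all $d_h$ simultaneously.*

By Theorem 1(b), the cap $K/k_0$ cannot be improved in general beyond logarithms. The next result shows that the dependence on $d$ and $d_h$ is also optimal, even when $d_h$ is known.

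**Theorem 4 (Matching lower bound).** *Let $X$ be arbitrary with $d\ge2$, and let $B$ satisfy $\max_{a,i}B_{ai}^2\le\kappa/K$. Put $L=\lceil\log_2(64K)\rceil$, and let the noise be standard Gaussian. For every integer $0\le s\le\sqrt K$, every $T\ge d+s^2$ and every policy, some instance with $d_h\le s$ has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\sqrt T\Big(\sqrt d+\frac{s}{\kappa^2L^7}\Big).$$

If $d\le K/2$, a Haar basis has $\kappa=O(\log K)$ with probability $1-K^{-10}$, by the spherical cap bound in Appendix D. Using Theorem 3 with $\delta=1/T$ and $k_0=\lceil\sqrt d\rceil$ or $\lceil\sqrt K\rceil$ gives the following.

**Corollary.** *Let $2\le d\le K/2$. For all but a $2K^{-10}$ fraction of bases, for all $s$ and all $T\ge d+\min(s^2,K)$, the minimax expected regret over $\{d_h\le s\}$ is*
$$\tilde\Theta\Big(\sqrt{\min(d+s^2,\,K)\,T}\Big).$$

The hard instances choose $w$ as a function of $B$. Without that dependence, the rate in (1) is attainable, with the $K^3$ term and the condition number removed.

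**Theorem 5 (Coefficients fixed in advance).** *Fix $v\in V$ and $w$, draw a Haar basis $B$, and let $\mu=v+Bw$. Suppose the noise is i.i.d. and independent of $B$. There is a polynomial-time algorithm, not given $d_h$, such that with probability at least $1-\delta$,*
$$\|\mu\|_\infty\le1\quad\Longrightarrow\quad\mathrm{Reg}(T)=O\big(\Lambda^5\sqrt{(d+d_h)T}\big).$$

Finally, the latent reward itself need not lie along random directions.

**Theorem 6 (Arbitrary latent directions).** *Let $s$ be known. Let up to $s$ columns of $B$, in unknown positions, be arbitrary, and let the rest be a Haar completion. With probability at least $1-K^{-10}$ over the completion, the following holds for all $T$, $\delta$ and all instances with $d_h\le s$. A polynomial-time algorithm has regret $O(\Lambda^4\sqrt{(d+s^2)T})$ with probability at least $1-\delta$.*

Theorems 3 and 4 are proved in Appendix A, and Theorems 5 and 6 in Appendices B and C.

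## 6 Conclusion

For the worst basis, a single latent coefficient already costs $\sqrt{KT}$. For almost all bases, the worst-case rate is $\sqrt{\min(d+d_h^2,K)T}$ up to logarithms, and adapting to $d_h\le\sqrt K$ is free. For coefficients independent of a random basis, $\sqrt{(d+d_h)T}$ is attainable.

Our logarithmic factors are large, and our algorithms use the horizon. As in Kim et al. (2025), $d_h$ is relative to the basis. A reward vector fixed before an independent Haar basis has $d_h\in\{0,K-d\}$ almost surely, so intermediate values matter when the basis lists candidate latent directions. We leave open whether a specially designed basis with large entries can beat $d_h^2$.

## Appendix A. Missing Proofs

### A.1 Proof of Theorem 1

Let $F_a$ be the fraction of rounds in which arm $a$ is played. The KL divergence between the histories under $\mu$ and $\mu'$ is $\frac T2\sum_b\mathbb E_\mu[F_b](\mu_b-\mu_b')^2$. Pinsker's and Jensen's inequalities give, for every $\mu\in\mathbb R^K$,
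$$\frac1K\sum_a\mathbb E_{\mu+\epsilon e_a}F_a\le\frac1K+\frac\epsilon2\sqrt{T/K}.\tag{2}$$

(a) Take $\mu=0$ and $\epsilon=\frac12\sqrt{K/T}$. Some instance $\epsilon e_a$ has $\mathbb EF_a\le1/2$, and hence regret at least $\epsilon T/2$. It has $d_h\le1$.

(b) Let $\epsilon=(K-1)/(16\mathcal R)$. The instance $\epsilon e_1$ has $d_h=0$. Under it, the arm $a\ge2$ with the smallest $\mathbb EF_a$ satisfies $\mathbb EF_a\le1/4$ and $T\,\mathbb EF_a\le\mathcal R/(\epsilon(K-1))$. The divergence to $\epsilon e_1+2\epsilon e_a$ is therefore at most $1/8$. Under the latter instance, Pinsker's inequality gives $\mathbb EF_a\le1/2$, so the regret is at least $\epsilon T/2$. ∎

### A.2 Proof of Theorem 2

**Noise.** Suppose $\gamma$ is supported on a swept set and is determined before the sweep. Then, except with probability $2e^{-\Lambda/2}$,
$$|\langle\gamma,\bar y-\mu\rangle|\le\nu\|\gamma\|.\tag{3}$$
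We apply (3) to:

- the vectors $e_a$ when $A$ is swept, with $\nu'$ in place of $\nu$ in Step 5;
- the vectors $\Pi_R\phi_i$ in Step 1 and $\lambda_a$ in Step 4;
- $\Pi_R\mu$ and an orthonormal basis of the range of $\Pi_R$ in the first sweep of a test, and $\Pi_R\bar y$ in the second.

There are at most $T(K+1)$ applications, so all hold with probability $1-\delta/4$. If Step 5 makes no pulls, then $\nu'\ge1$ and $|\bar y_a-\mu_a|\le\nu'$ still holds. Calls with $|A|\le m$ are now immediate, so assume $|A|>m$.

**The states form a path.** Within a level, Step 1 makes at most $P^2k\le r/4$ additions, because there are at most $P$ phases. Every elimination performed while $|A|>m$ is a cut. Every addition in Step 2 is biased. If their number reached $\lceil r/2\rceil$, the moves up to that moment would form a path violating Lemma 1(b).

Hence the states form a path and $|J|\le r$. The spanner has at most $3(d+r)\le m$ arms, so a call takes at most $(3P+2)mn\le4Pmn$ rounds.

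**Screening.** Write $\rho=\|\beta_{J^c}\|$, which never increases within a level. Suppose $d_h\le k$. In one repetition of Step 1, let $\alpha=\beta_{J^c}$ have support $S$, and let $I$ be the selected indices. Since $|S\cup I|\le2k\le m/\Lambda$, Lemma 1(a) and (3) give
$$\|(z-\alpha)_{S\cup I}\|\le\rho/4+\nu\sqrt{5k/(2m)}.$$
The choice of $I$ gives $\|z_{S\setminus I}\|\le\|z_{I\setminus S}\|=\|(z-\alpha)_{I\setminus S}\|$. The new value of $\rho$ is therefore
$$\|\alpha_{S\setminus I}\|\le\sqrt2\,\|(z-\alpha)_{S\cup I}\|\le\rho/2+\nu\sqrt{5k/m}.$$
If Step 1 is completed, then $n\le T$. Since also $m<K$, we have $2^{-P}\le\frac12\nu\sqrt{k/m}$. Starting from $\rho\le1$, the $P$ repetitions yield
$$\rho\le5\nu\sqrt{k/m}\qquad\text{if }d_h\le k.\tag{4}$$

**The test.** Let $g_R=\|\Pi_R\mu\|$ and $Z=\langle\Pi_R\bar y,\bar y'\rangle$. Then
$$Z-g_R^2=\langle\Pi_R\mu,\bar y-\mu\rangle+\langle\Pi_R\bar y,\bar y'-\mu\rangle.$$
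By (3), $\|\Pi_R\bar y\|\le g_R+\nu\sqrt m$. Since $\sqrt m\le\Lambda^2k$,
$$|Z-g_R^2|\le2\nu g_R+\nu^2\sqrt m\le g_R^2/2+2\Lambda^2k\nu^2 .$$
If $d_h\le k$, then (4) and Lemma 1(a) give $g_R^2\le32k\nu^2$, so every test passes. For any $d_h$,
$$\text{a block that passes satisfies }g_R^2\le10\Lambda^2k\nu^2.\tag{5}$$

**The estimate.** We have $\hat\mu_a-\mu_a=\langle\lambda_a,\bar y-\mu\rangle-\langle\gamma_a,\mu\rangle$. Since $\gamma_a\perp W_J$, the exit condition of Step 2 gives
$$|\hat\mu_a-\mu_a|\le\nu+\Lambda\|\beta_{J^c}\|_1\le\nu+\Lambda\sqrt{d_h}\,\rho.\tag{6}$$
If $d_h\le k$, then (4) bounds this by $\nu+5\nu/\Lambda\le2\nu$. Thus Step 5 also passes, and this case is complete.

Now let $d_h>k$, and suppose the call returns. Passing Step 5 implies
$$|\hat\mu_a-\mu_a|\le2\nu+2\nu'\le5\nu\sqrt{|A|/m}.$$
This is at most $5\nu\sqrt{K/m}$. If $|A|<4\Lambda d_h$, it is also at most $5\nu\sqrt{d_h/k}$.

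If $|A|\ge4\Lambda d_h$, any collection of at least half the blocks contains at least $|A|/4\ge\Lambda d_h$ arms. By Lemma 1(a), fewer than half the blocks can have $g_R^2<\frac34m\rho^2$. Step 3 draws only such blocks with probability at most $2^{-P}$, which sums to at most $\delta/4$ over all calls. Outside this event, (5) gives $\rho^2\le14\nu^2/(\Lambda^2k)$. Then (6) bounds the error by $5\nu\sqrt{d_h/k}$. ∎

### A.3 Proof of Theorem 3

Work on the event of Theorem 2. Lemma 2 in Appendix D, with $M=4Pm$, bounds the regret at level $k$ by
$$O(\Lambda^2\omega\sqrt{mT})=O\Big(\Lambda^4\sqrt T\big(k+\min\{d_h,K/k\}\big)\Big).$$
A level with $k\ge d_h$ never rejects. Neither does one with $k\ge\sqrt K$, since then $m\ge K$. So at most $P$ levels are visited, and each satisfies
$$k_0\le k\le\max\{k_0,\,2\min(d_h,\sqrt K)\}.$$
Since $\sqrt K\le\max(k_0,K/k_0)$, we have $\min(d_h,\sqrt K)\le k_0+\min(d_h,K/k_0)$. Summing over the levels proves the theorem. ∎

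### A.4 Proof of Theorem 4

**The term $\sqrt{dT}$.** By the Kiefer–Wolfowitz theorem, there is a distribution $\pi$ on arms such that $\Sigma=\sum_a\pi_ax_ax_a^\top$ satisfies $x_b^\top\Sigma^{-1}x_b\le d$ for all $b$, with equality on the support of $\pi$. Draw $a\sim\pi$ and set
$$\mu^a_b=\epsilon\,x_a^\top\Sigma^{-1}x_b/d,\qquad\epsilon=\tfrac18\sqrt{d/T}.$$
Then $d_h=0$, $|\mu_b^a|\le\mu_a^a=\epsilon$, and $\sum_a\pi_a(\mu_b^a)^2\le\epsilon^2/d$ for each $b$.

The average divergence from the zero instance is at most $1/128$, so the average total variation distance is at most $1/16$. The average total reward is thus at most $T\epsilon(d^{-1/2}+1/8)\le\frac56T\epsilon$. This gives regret at least $\sqrt{dT}/48$.

It remains to treat $s\ge C\kappa^2L^7$ for a large constant $C$. Note that $\kappa\ge1$. We construct a sparse instance that imitates a bonus on one unknown arm. From now on, put
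$$p=\frac s{32K},\qquad\tau=\frac14\sqrt{\frac K{\kappa T}},\qquad\epsilon=\frac{s}{1024\,\kappa L^3\sqrt T}.$$

**Sparse laws that imitate a shift.** Choose $t_0,\dots,t_L\in[-1,1]$ to maximize the absolute Vandermonde determinant. Their Lagrange polynomials satisfy $|f_j|\le1$ on $[-1,1]$. Markov's polynomial inequality bounds the $i$-th derivative of $f_j$ there by $L^{2i}$. By Taylor expansion,
$$|f_j(z+\Delta)-f_j(z)|\le2L^2|\Delta|\qquad\text{for }|z|\le1,\ |\Delta|\le L^{-2}.$$
Let $Z$ have law $\pi_0=(1-p)\delta_0+\frac p{2(L+1)}\sum_j(\delta_{t_j}+\delta_{-t_j})$. For $|\Delta|\le p/(8L^3)$, define
$$\pi_\Delta=\pi_0+\sum_j\mathbb E[f_j(Z+\Delta)-f_j(Z)]\,\delta_{t_j}.$$
Each correction has size at most $p/(4L)$, so $\pi_\Delta$ is nonnegative. By interpolation, $\int f\,d\pi_\Delta=\mathbb Ef(Z+\Delta)$ for every polynomial $f$ of degree at most $L$. Thus $\pi_\Delta$ is a probability law on $[-1,1]$ with mean $\Delta$. It puts mass at most $2p$ outside zero.

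**Two priors.** For an arm $a$, let $\Delta_i=\epsilon B_{ai}/\tau$, so that $|\Delta_i|\le p/(8L^3)$. Consider
$$\mu=\epsilon\,\mathrm{proj}_Ve_a+\tau B\alpha,$$
where $\alpha$ has independent coordinates. In the *sparse prior*, $\alpha_i\sim\pi_{\Delta_i}$. In the *shifted prior*, $\alpha_i=Z_i+\Delta_i$ with $Z_i\sim\pi_0$.

Under the shifted prior, $\mu=\epsilon e_a+\tau\sum_iZ_ib_i$, and the second term does not depend on $a$. Apply (2) conditionally on $(Z_i)$. Since $16\le s^2\le K$, some arm $a$ has $\mathbb EF_a\le1/8$ under its shifted prior. Fix this arm.

**No policy can separate the priors.** Fix all coordinates except $\alpha_i$. As a function of $\alpha_i=z$, the expectation of $F_a$ is
$$G(z)=\mathbb E_{\alpha_i=0}\big[F_a\,e^{zM-z^2Q/2}\big],\qquad M=\tau\sum_tB_{a_ti}\eta_t,\qquad Q=\tau^2\sum_tB_{a_ti}^2\le\tfrac1{16}.$$
This function is entire. The likelihood ratio at $\mathrm{Re}\,z$ has mean one, so $|G(z)|\le e^{(\mathrm{Im}\,z)^2/32}\le2$ for $|z|\le4$.

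By Cauchy's estimates, $G$ is within $2^{1-L}$ of its degree-$L$ Taylor polynomial on $[-2,2]$. Both laws of $\alpha_i$ are supported there and share their first $L$ moments. Exchanging them therefore changes $\mathbb EF_a$ by at most $2^{2-L}$. Exchanging all coordinates in turn changes it by at most $4K2^{-L}\le1/16$. Hence $\mathbb EF_a\le3/16$ under the sparse prior.

**The regret.** Under the sparse prior, $\mathbb E\|\alpha\|_0\le s/16$, so $d_h\le s$ with probability at least $15/16$.

Each coordinate of $\mu-\epsilon e_a=\tau\sum_i(\alpha_i-\Delta_i)b_i$ is a sum of independent centered terms. These terms are bounded by $1/(2\sqrt T)$, and their total variance is at most $2p\tau^2\le s/T$. Bernstein's inequality gives
$$\mathbb P(\|\mu-\epsilon e_a\|_\infty>\epsilon/4)\le2K\exp\big(-cs/(\kappa^2L^6)\big)\le1/16 .$$
Let $\mathcal G$ be the event that $d_h\le s$ and $\|\mu-\epsilon e_a\|_\infty\le\epsilon/4$. On $\mathcal G$, the instance is admissible and $\mathrm{Reg}(T)\ge T\epsilon(1-F_a)/2$. Also,
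$$\mathbb E[\mathbf 1_{\mathcal G}(1-F_a)]\ge1-\tfrac18-\tfrac3{16}>\tfrac12 .$$
So some instance in $\mathcal G$ has expected regret at least $T\epsilon/4=s\sqrt T/(4096\kappa L^3)$. Taking the larger of the two lower bounds completes the proof. ∎

## Appendix B. A Modified Algorithm for Coefficients Fixed in Advance

Run Algorithm 1 with $k_0=d$ and $h=k$. Split the active arms into a set $A$ of arms not yet pulled at this level and a set $A^\circ$, initially empty. Modify each phase as follows.

- If $|A|\le\Lambda^2m$, move all of $A$ to $A^\circ$.
- Otherwise perform Step 1, one test of Step 3 on the first block, and Step 4. After each screening repetition, after the test, and after Step 4, move the arms just swept to $A^\circ$.
- In either case, finish by sweeping $A^\circ$ and estimating its arms by their sample means. Then eliminate over $A\cup A^\circ$.

**Proof of Theorem 5.** There are at most $P$ levels, and each discards earlier data. Give each level its own i.i.d. noise sequence and analyze it as a separate experiment with a Haar basis. We take a union bound over these experiments and the event of Lemma 1, without conditioning on that event.

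Steps 1, 3 and 4 move at most $P(P+2)m\le\Lambda^2m/200$ arms per level. Thus a block is always available, $|A^\circ|\le2\Lambda^2m$, and a phase lasts at most $3\Lambda^2mn_\ell$ rounds.

While these steps run, the states $(J,A)$ form a path. The screening and test arguments of Appendix A.2 use only Lemma 1(a), (3), $\|\beta\|\le1$, $2k\le m/\Lambda$ and $\sqrt m\le\Lambda^2k$. So (5) holds, and no level with $k\ge d_h$ rejects.

It remains to bound the bias. Let $D$ be the set of arms pulled so far. Both the decisions and the rewards depend on $B$ only through its rows in $D$ and its columns in $J$. Define
$$E=\mathrm{span}\big(\{e_i:i\in J\}\cup\{B^\top e_a:a\in D\}\big),\qquad U=\{\gamma\in W_J^\perp:\gamma_D=0\}.$$
Given these rows and columns and the noise so far, $B$ maps $E^\perp$ onto $U$ by a Haar isometry. This follows by induction. Each new row or column reveals the image or preimage of a known vector, and a Haar isometry conditioned on one such value is Haar between the two orthogonal complements.

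Put $\tau=\|\mathrm{proj}_{E^\perp}\beta\|$, which never increases. Conditionally, $\mathrm{proj}_U\mu=\tau\psi$, where $\psi$ is uniform on the sphere of radius $\sqrt K$ in $U$. While the steps run, $K>\Lambda^2m$, so $\dim U\ge0.99K$.

Just before the test, the range of $\Pi_R$ lies in $U$. By (8) in Appendix D, $g_R^2\ge\frac78m\tau^2$ except with probability $2e^{-cm}$. If the test passes, (5) then gives $\tau\le4\nu/\Lambda$.

Just before Step 4, every $\gamma_a$ lies in $U$. By (7), $|\langle\gamma_a,\mu\rangle|\le\Lambda\tau\le4\nu$ for all $a\in A$, except with probability $2Ke^{-\Lambda^2/9}$. All estimates therefore have error at most $5\nu$. For large $c_0$, the failure probabilities sum to at most $\delta$.

Lemma 2, with $\omega=1$ and $M=3\Lambda^2m$, gives regret $O(\Lambda^5\sqrt{kT})$ at level $k$. The levels double and satisfy $k\le\max(d,2d_h)$. Summing proves the theorem. ∎

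## Appendix C. A Modified Algorithm for Arbitrary Latent Directions

Run the single level $k=\max(s,\lceil\sqrt d\rceil)$ of Algorithm 1, omitting Steps 3 and 5. Before each screening repetition, apply the following rules as long as possible, recomputing $\Pi=\Pi_R$ after each application.

- If some $i\notin J$ has $\big|\|\Pi\phi_i\|^2-m\big|>m/8$, add $i$ to $J$.
- Otherwise, if distinct $i,j\notin J$ have $|\langle\Pi\phi_i,\phi_j\rangle|>\Lambda\sqrt m$, add both.

**Proof of Theorem 6.** If $m\ge K$, every estimate is a sample mean and Lemma 2 suffices. Assume $m<K$.

When neither rule applies, Gershgorin's theorem gives the inequality of Lemma 1(a) for the block $R$ and all $2k$-sparse vectors supported outside $J$, since $1/8+2k\Lambda/\sqrt m\le1/4$. So (4) and (6) hold, and every estimate has error at most $2\nu$. Once we show $|J|\le r$, Lemma 2 with $\omega=1$ and $M=4Pm$ proves the theorem.

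Let $H$ index the arbitrary columns. Call an application of either rule, or an addition in Step 2, a *repair*. Extend the codes in the proof of Lemma 1 to record the type of each addition. This multiplies their number by at most $5^r$.

Fix a code and consider a repair that involves no index of $H$. Given the earlier columns, its new column is uniform on a sphere in $Y=W_{J\cup H}^\perp$, where $\dim Y\ge0.99K$. Its triggering condition has conditional probability at most $e^{-\Lambda^2/10}$:

- For Step 2, use (7).
- For the second rule, condition also on $\phi_i$. The trigger includes $\|\Pi\phi_i\|\le2\sqrt m$, so (7) applies to $\phi_j$.
- For the first rule, $\|\Pi\phi_i\|$ lies between the norms of the projections of $\phi_i$ onto $Y\cap\mathrm{range}\,\Pi$ and onto $\mathrm{proj}_Y(\mathrm{range}\,\Pi)$. Both spaces have dimension in $[m-d-r-k,\,m]\subset[0.99m,m]$, so (8) applies.

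A union bound over codes shows that, except with probability $e^{-cm}$, every path has fewer than $r/8$ such repairs. Summed over $P$, the failure probability is at most $K^{-10}$. At most $k$ repairs involve $H$. If the run reached $\lceil r/8\rceil$ repairs avoiding $H$, it would have made at most $r/4+2(r/8+1+k)\le r$ additions, and would itself be a forbidden path. Hence it never does, and $|J|\le r$. ∎

## Appendix D. Technical Lemmas

We use two standard facts about a uniform unit vector $g$ in dimension $n$.

- For a fixed $\gamma$, $\mathbb P(|\langle\gamma,g\rangle|>t\|\gamma\|)\le2e^{-nt^2/2}$ (Ball, 1997).
- For an orthogonal projection $\Pi$ of rank $j$, $\mathbb P(|\frac nj\|\Pi g\|^2-1|>\frac1{20})\le2e^{-cj}$ (Dasgupta and Gupta, 2003).

Let $\psi$ be uniform on the sphere of radius $\sqrt K$ in a subspace $Y\subset\mathbb R^K$ with $\dim Y\ge0.99K$. Let $\Pi$ project onto a subspace of $Y$ with dimension in $[0.99M,M]$. Then, for every $\gamma\in\mathbb R^K$,
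$$\mathbb P\big(|\langle\gamma,\psi\rangle|>\Lambda\|\gamma\|/2\big)\le2e^{-\Lambda^2/9},\tag{7}$$
$$\mathbb P\big(\big|\|\Pi\psi\|^2-M\big|>M/8\big)\le2e^{-cM}.\tag{8}$$

### D.1 Proof of Lemma 1

Here $c$ and $C$ do not depend on $c_0$. Fix $h$. Along any path, $\dim W_J\le d+r<2r\le m/100<K/100$.

**Encoding paths.** The sets $\{a:f_a\ge t\}$, with $f\in W_J$ and $t\in\mathbb R$, form a class of VC dimension at most $\dim W_J+1\le2r$. By Sauer's lemma there are at most $(K+1)^{2r}$ of them.

Encode a cut by the position of its set in the lexicographic list of this class. Encode an addition by its index, and a deletion by a block number or a symbol for the spanner. A position that does not exist means no change. The set of codes does not depend on $B$, and its size is at most
$$(2K+3)^{3r}(K+1)^{2rP}\le e^{CrP^2}=e^{Cm/c_0^2}.$$
For a fixed code, the successive sets $J$ are deterministic. At each stage, $A$, its blocks, $\Pi_R$ and $\gamma_a$ are functions of the columns indexed by $J$. Given these columns, the remaining ones form a Haar basis of $W_J^\perp$.

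**Part (a).** Fix a code, $q$ block numbers, and a unit vector $\alpha$ with $\alpha_J=0$. The blocks are disjoint, so $\sum_j\Pi_{R_j}$ is an orthogonal projection within $W_J^\perp$ of rank in $[0.99qm,qm]$. By (8), the normalized sum in (a) is within $1/8$ of 1, except with probability $2e^{-cqm}$.

For each support of size $\lfloor qm/\Lambda\rfloor$, take a $1/4$-net of its unit sphere. These nets have at most $(9K)^{qm/\Lambda}$ points in total. Accuracy $1/8$ on a net implies accuracy $1/4$ on its sphere. There are at most $K^q$ choices of blocks, and $K^q(9K)^{qm/\Lambda}\le e^{Cqm/c_0}$. So (a) fails with probability at most
$$e^{Cm/c_0^2}\sum_{q\ge1}2e^{Cqm/c_0-cqm}.$$

**Part (b).** Fix a code. By (7), each addition is biased with conditional probability at most $2Ke^{-\Lambda^2/9}\le e^{-\Lambda^2/10}$, given the earlier columns. Whether it is biased is determined once its column is revealed. So at least $r/2$ additions are biased with probability at most $2^re^{-r\Lambda^2/20}=2^re^{-m/20}$. Multiply this by the number of codes.

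For large $c_0$, the two failure probabilities total at most $e^{-c'\Lambda^4h}$, with $c'>0$ absolute. The sum over $h\ge1$ is at most $2^{-11P}$. ∎

### D.2 A Bound for Elimination with Inflated Errors

**Lemma 2.** *Fix a level and $\omega\ge1$. Suppose that phase $\ell$ pulls only active arms and lasts at most $Mn_\ell$ rounds. Suppose also that each elimination uses estimates with error at most $5\sqrt{\omega\Lambda/n_\ell}$ on the active arms. Then the regret at this level is at most*
$$16PM\sqrt{T/m}+14P\Lambda\omega\sqrt{mT}.$$

**Proof.** If $m>T$, the trivial bound $2T$ suffices. Otherwise $n_\ell\le2^{\ell+1}\sqrt{T/m}$. Put $\zeta=7\omega\Lambda\sqrt{m/T}$. Since $5\sqrt{xy}\le x+7y$, the error in phase $\ell$ is at most $2^{-\ell}+\zeta$.

If the best active arm is eliminated, its estimate trails the leader's by more than $2^{1-\ell}$. Its mean then exceeds the leader's by at most $2\zeta$. So the best active mean falls by at most $2\zeta$ per phase.

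Every survivor of phase $\ell$ is within $2^{2-\ell}+2\zeta$ of the best mean active in that phase. There are at most $P$ phases, because a completed phase $\ell$ uses at least $2^\ell$ rounds. Hence every arm active in phase $\ell$ has gap at most $2^{3-\ell}+2P\zeta$. For $\ell=1$ this holds because all gaps are at most 2. The regret is therefore at most
$$\sum_{\ell\le P}Mn_\ell\,2^{3-\ell}+2P\zeta T\le16PM\sqrt{T/m}+14P\Lambda\omega\sqrt{mT}.\qquad∎$$
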